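\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\brF}{\bar F_X}
\newcommand{\tO}{\widetilde O}
\newcommand{\ind}{\mathbf{1}}

\title{Sharp Asymptotics of Optimal Straggler Replication\\ for Tasks with a Start-up Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A job of $n$ parallel tasks ends only when its slowest task does, and schedulers shorten the wait by paying for extra copies of slow tasks. Wang, Joshi and Wornell computed the large-$n$ latency and cost of a given single-fork policy. We characterize the optimum over all adaptive policies, with a fixed or unlimited number of forks, up to an additive error that tends to zero. We assume i.i.d.\ execution times with a positive minimum $\Delta$, at least polynomial mass near $\Delta$, and a tail between a Weibull tail and a Pareto tail. For a fixed weight on cost, the least weighted sum of expected latency and expected cost per task is within $(\ln\ln n)^{O(1)}/\ln n$ of the value of a deterministic one-task problem. Each further fork replaces $n$ by $\ln n$ and adds $\Delta$. With unlimited forks, this optimum approaches a continuous solution of Abel's equation $A(e^x)=A(x)+\Delta$, and so does the least latency at any fixed budget above the minimum cost. For a fixed number of forks we obtain closed forms that include the constant term: the latency-cost curve for shifted exponential times, and the weighted optimum for Pareto times. The lower bounds rest on an exact product formula that holds for every $n$.
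\end{abstract}

\section{Introduction}

Large computations are commonly split into many tasks that run on separate machines. Execution times vary from one machine to the next, so a few slow tasks, the stragglers, can hold up the whole job~\cite{dean}. Running extra copies of these tasks lowers the latency, but every copy consumes machine time.

The main theorem of Wang, Joshi and Wornell~\cite[Theorem~1]{wjw15} quantifies this trade-off for single-fork policies, which add $r$ copies of each unfinished task once a fraction $p$ of the tasks remain. For fixed $p$ and $r$ it gives the expected latency and cost as the number of tasks $n$ grows. The latency is of order $\ln n$ for shifted exponential execution times and is a power of $n$ for Pareto times. The theorem evaluates a given policy. It does not say what the best policy achieves, even among policies that fork once.

In this work we find the optimum over all adaptive policies up to a vanishing error, for a class of distributions that contains both of those examples.

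\subsection{Related prior work}

Formulas are known for several other families of policies. Multi-fork policies are considered in~\cite[Section~6.4]{thesis}. Akta\c{s} and Soljanin~\cite{aktas} analyze replication, coding and relaunch after a set delay. Badita, Parag and Aggarwal~\cite{badita} compute latency and cost for shifted exponential times with several prescribed forking times. For a single task, static schedules are as good as dynamic ones~\cite[Theorem~1]{wjw14}. The same paper points out that this equivalence does not extend to several tasks, since the scheduler can react to the progress of the others. We are not aware of a published converse for adaptive policies on many tasks that is accurate to a vanishing error.

Three ideas that we use come from elsewhere. The least expected work needed to finish one task by restarts is due to Luby, Sinclair and Zuckerman~\cite{lsz}. Giving exponentially more resources in each round to the few remaining items, so that about $\log^* n$ rounds suffice, is a known technique in parallel hashing~\cite{gmw} and load balancing. In particular, Lenzen and Wattenhofer~\cite{lw} obtain $\log^* n+O(1)$ rounds with $O(n)$ messages, and a lower bound of $(1-o(1))\log^* n$ for symmetric algorithms. Finally, our product formula uses dynamic programming with a multiplicative reward, as in risk-sensitive control~\cite{hm}.

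\subsection{Our contributions}

We let the scheduler launch and kill copies at any time, using all past completions and private randomness. Each task may be forked at most $k$ times, where $1\le k\le\infty$. Execution times are i.i.d.\ with minimum $\Delta>0$ and satisfy the edge and tail conditions of Definition~\ref{def:regular}. The weight on cost, or the budget, is fixed as $n$ grows.

Theorem~\ref{thm:main} reduces the optimal weighted sum of latency and cost to a deterministic problem for one task, with error $(\ln\ln n)^{O(1)}/\ln n$. The benefit of feedback between tasks therefore vanishes. The theorem also reduces every finite $k$ to $k=1$, and it identifies the limit for $k=\infty$. In the last case the leading term is $\Delta\log^* n$, as the work on load balancing suggests. Since $\log^* n$ is at most $4$ for any realistic job, the bounded term matters as much as the leading one. We determine that term and show that it oscillates forever.

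For finite $k$ we then solve the two examples of~\cite{wjw15} in closed form. With shifted exponential times of rate $\mu$, for instance, the least value of latency plus $\lambda$ times cost is
\[
2\sqrt{\frac{\lambda\Delta}{\mu}\ln^{(k+1)}n}+(k+1)\Delta+\frac{\lambda}{\mu}+o(1),
\]
where $\ln^{(j)}$ is the $j$-fold logarithm.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} discusses their scope. The proofs are in the Appendix.

\section{Problem Formulation}\label{sec:model}

\subsection{Notation}

The execution time $X$ takes values in $(0,\infty)$. It has c.d.f.\ $F_X$, tail $\brF=1-F_X$ and cumulative hazard $H=-\ln\brF$. Its minimum, or start-up time, is $\Delta=\inf\{x:F_X(x)>0\}$. Note that $H\ge F_X$ and that $H(x)=0$ for $x<\Delta$.

We write $\ln^{(j)}$ and $\exp^{(j)}$ for $j$-fold iterates, and $\log^* n$ for the least $j$ with $\ln^{(j)}n\le1$. The symbol $\tO(1/y)$ means $O((\ln y)^\kappa/y)$ for a constant $\kappa$ that depends only on $F_X$.

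\subsection{System Model}

As in~\cite{wjw15}, a job has $n$ tasks, the supply of machines is unlimited, and every copy of every task has an independent execution time with the known distribution $F_X$. A task finishes when one of its copies does, and its other copies stop at that moment. The scheduler learns of completions immediately and observes nothing else.

\begin{defn}[Regular distribution]\label{def:regular}
We call $F_X$ \emph{regular} if $\Delta>0$ and there is a $b\ge1$ such that
\[
F_X(\Delta+x)\ge x^b\quad\text{for all small }x>0,
\qquad
e^{-x^b}\le\brF(x)\le x^{-1/b}\quad\text{for all large }x.
\]
\end{defn}

Exponential, Weibull and gamma distributions with a positive shift are regular. So is every Pareto distribution, including those with infinite mean. Atoms are allowed.

\subsection{Scheduling Policy}

\begin{defn}[Schedule]
A \emph{schedule} $\sigma$ for one task is a list of pairs $(s_j,a_j)$ with $s_j\ge0$ and $0<a_j\le\infty$, with finitely many $s_j$ in each bounded interval. Unless the task has already finished, copy $j$ is launched at time $s_j$ and killed at age $a_j$. A copy whose execution time is exactly $a_j$ finishes. A \emph{$k$-fork schedule} has at most $k+1$ distinct launch times.
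\end{defn}

Let $U_\sigma\in(0,\infty]$ be the finishing time under $\sigma$. Then
\[
S_\sigma(v):=\Prob{U_\sigma>v}=e^{-\Lambda_\sigma(v)},
\qquad
\Lambda_\sigma(v)=\sum_jH\big(\min\{a_j,(v-s_j)^+\}\big).
\]
The machine time used is $K_\sigma(U_\sigma)$, where $K_\sigma(v)=\sum_j\min\{a_j,(v-s_j)^+\}$. We drop the subscript when the schedule is clear. Two schedules \emph{agree before $s$} if they make the same launches and kills during $[0,s)$. Their functions $\Lambda$ and $K$ then coincide on $[0,s]$.

\begin{defn}[$k$-fork policy]
An \emph{epoch} is time $0$ or a time at which some task finishes. At each epoch $s$, a \emph{$k$-fork policy} gives every unfinished task a $k$-fork schedule that agrees before $s$ with its previous one. These choices are measurable functions of an independent random seed and of the history up to and including $s$. A policy is \emph{static} if it gives all tasks the same schedule at time $0$, possibly a random one, and never revises it.
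\end{defn}

Nothing is observed between epochs except the absence of completions. Hence $k=\infty$ covers every nonanticipating scheduler that launches finitely many copies in bounded time. The case $k=1$ contains the keep and kill policies of~\cite{wjw15}, with $p$ and $r$ allowed to depend on $n$.

\subsection{Performance Metrics}

We use the metrics of~\cite{wjw15}. The \emph{latency} $T$ is the time at which the last task finishes. The \emph{cost} $C$ is the total machine time divided by $n$. For a weight $\lambda>0$ and a budget $c$, define
\[
V_{n,k}(\lambda)=\inf\big(\E{T}+\lambda\E{C}\big),
\qquad
T_{n,k}(c)=\inf\big\{\E{T}:\E{C}\le c\big\},
\]
where both infima are over $k$-fork policies. Following~\cite{lsz}, put
\[
c_0=\inf_{a:\,F_X(a)>0}\frac{\E{\min\{X,a\}}}{F_X(a)} .
\]
The ratio is the expected cost of running one copy at a time and restarting it at age $a$.

\section{Optimal policy analysis}\label{sec:results}

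We first treat a general regular distribution, and then the shifted exponential and Pareto distributions.

\subsection{Performance characterization}

Call a schedule \emph{finite} if it has finitely many copies and every $a_j$ is finite. Its length, hazard and expected cost are
\[
\tau(\sigma)=\max_j(s_j+a_j),\qquad
\Lambda(\sigma)=\sum_jH(a_j),\qquad
\gamma(\sigma)=\sum_j\int_{s_j}^{s_j+a_j}S_\sigma(v)\,dv .
\]
The \emph{one-task problem} asks for the best way to bring the probability of not finishing down to $e^{-L}$:
\begin{equation}\label{eq:W}
W_k(L;\lambda)=\inf\big\{\tau(\sigma)+\lambda\gamma(\sigma):\ \sigma\text{ is a finite $k$-fork schedule},\ \Lambda(\sigma)\ge L\big\}.
\end{equation}
We usually write $W_k(L)$. This function is nondecreasing in $L$ and in $\lambda$.

\begin{thm}[Optimal Latency and Cost]\label{thm:main}
Let $F_X$ be regular and fix $\lambda>0$. The following hold as $n\to\infty$.
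\begin{enumerate}
\item[(a)] For every $k\in\{1,2,\dots,\infty\}$,
\[
V_{n,k}(\lambda)=W_k(\ln n)+\tO(1/\ln n),
\]
and a static policy attains this value within the stated error. Moreover, under any $k$-fork policy, $T+\lambda C\ge W_k(\ln n)-\tO(1/\ln n)$ with probability at least $1-n^{-1/3}$.

\item[(b)] For every fixed finite $k\ge1$,
\[
V_{n,k}(\lambda)=W_1\big(\ln^{(k)}n\big)+(k-1)\Delta+\tO\big(1/\ln^{(k)}n\big).
\]

\item[(c)] The limit
\begin{equation}\label{eq:A}
A_\lambda(x)=\lim_{j\to\infty}\Big[W_\infty\big(\exp^{(j)}x;\lambda\big)-(j+1)\Delta\Big]
\end{equation}
exists for every real $x$. It is continuous and nondecreasing in $x$, it satisfies Abel's equation $A_\lambda(e^x)=A_\lambda(x)+\Delta$, and
\[
V_{n,\infty}(\lambda)=A_\lambda(n)+\tO(1/\ln n).
\]

\item[(d)] Fix $c>c_0$. Define $B_c$ by~\eqref{eq:A} with $W_\infty$ replaced by $\widehat W(L)=\sup_{\lambda>0}\{W_\infty(L;\lambda)-\lambda c\}$. This limit exists and is a continuous nondecreasing solution of the same equation, and
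\[
T_{n,\infty}(c)=B_c(n)+\tO(1/\ln n).
\]
A static policy attains this value within the stated error. For $c<c_0$, no policy with $\E{C}\le c$ has finite expected latency.
\end{enumerate}
\end{thm}

The difficulty in the lower bound is that an adaptive scheduler makes the tasks dependent. The order statistics of i.i.d.\ variables used in~\cite{wjw15} are then unavailable. We replace them with the following identity, which needs no regularity and no limit.

\begin{thm}[Product formula]\label{thm:product}
Let $F_X$ be any distribution on $(0,\infty)$. For all $n\ge1$, $1\le k\le\infty$ and $t,\theta>0$,
\[
\sup\ \E{e^{-\theta nC}\,\ind\{T\le t\}}=\psi_k(t,\theta)^n,
\qquad
\psi_k(t,\theta):=\sup_\sigma\ \E{e^{-\theta K_\sigma(U_\sigma)}\,\ind\{U_\sigma\le t\}} .
\]
The first supremum is over $k$-fork policies and the second is over $k$-fork schedules.
\end{thm}

Parts (b)--(d) of Theorem~\ref{thm:main} come from a recursion for the one-task problem. We state it uniformly over the range of weights
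\[
J_y=\big[y^{-2},(\ln y)^2\big],
\]
because budget constraints call for weights that vary with $n$.

\begin{lem}[Value of one fork]\label{lem:fork}
Let $F_X$ be regular. As $y\to\infty$, uniformly in $\lambda\in J_y$ and $2\le k\le\infty$,
\[
W_k(e^y)=W_{k-1}(y)+\Delta+\tO(1/y),
\]
where $\infty-1=\infty$.
\end{lem}

Informally, a hazard of $e^y$ needs about $e^y$ copies. These are affordable only once the probability of needing them has fallen to about $e^{-y}$, and they then take a further time $\Delta$ to act.

\begin{coro}\label{coro:osc}
Let $F_X$ be regular, fix $c>c_0$, and put $x_n=\ln^{(\log^* n)}n\in(0,1]$. Then
\[
T_{n,\infty}(c)=\Delta\log^* n+B_c(x_n)+\tO(1/\ln n).
\]
The limit points of $T_{n,\infty}(c)-\Delta\log^* n$ form an interval of length exactly $\Delta$.
\end{coro}

\subsection{Optimal scheduling with analytical execution time distributions}

By Theorem~\ref{thm:main}(b), solving the one-task problem with one fork settles every finite $k$. In this subsection $k\ge1$ is fixed and finite, and
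\[
\ell=\ln^{(k+1)}n .
\]

\subsubsection{Shifted exponential execution time}

Let $\brF(x)=e^{-\mu(x-\Delta)}$ for $x\ge\Delta$, where $\Delta,\mu>0$. For $a\ge\Delta$ we have $\E{\min\{X,a\}}=\Delta+F_X(a)/\mu$, so $c_0=\Delta+1/\mu$.

\begin{thm}\label{thm:sexp}
For shifted exponential execution times the following hold.
\begin{enumerate}
\item[(a)] For fixed $\lambda>0$, as $n\to\infty$,
\[
V_{n,k}(\lambda)=2\sqrt{\lambda\Delta\ell/\mu}+(k+1)\Delta+\lambda/\mu+o(1).
\]

\item[(b)] Fix $c>c_0$, and write $c=1/\mu+(r+\varphi)\Delta$ with an integer $r\ge1$ and $0<\varphi\le1$. As $n\to\infty$,
\[
T_{n,k}(c)=(k+1)\Delta+(1-\varphi)\,g_r+\varphi\,g_{r+1}+o(1),
\]
where, for $\rho\in\{r,r+1\}$,
\[
g_\rho=\frac1{\mu\rho}\left[\ell+\ln\ell+2+\ln\frac{\rho\,(1-e^{-\mu\Delta\rho})}{\mu\Delta\,r(r+1)}\right].
\]

\item[(c)] As $\lambda\to0$, uniformly for $\lambda^{-1/2}\le x\le\exp(\lambda^{-1/2})$,
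\[
A_\lambda(x)=\min\Big\{2\sqrt{\lambda\Delta x/\mu},\ \Delta\Big\}+O(\lambda^{1/4}).
\]
\end{enumerate}
\end{thm}

Part (b) is the optimal counterpart of~\cite[Theorem~2]{wjw15}. With one fork, any budget above $c_0$ gives latency of order $\ln\ln n$, compared with $\ln n$ for fixed $p$ and $r$. Part (c) concerns unlimited forks. Its interval has the form $[x_0,e^{x_0}]$, so Abel's equation extends the approximation to all $x$. When computing is cheap, the optimum is close to a staircase whose steps have height $\Delta$ and are joined by square-root arcs in an iterated logarithm of $n$.

\subsubsection{Pareto execution time}

Let $\brF(x)=(x_m/x)^\alpha$ for $x\ge x_m$, where $\alpha,x_m>0$. Here $\Delta=x_m$.

\begin{thm}\label{thm:pareto}
For Pareto execution times and fixed $\lambda>0$, as $n\to\infty$,
\[
V_{n,k}(\lambda)=x_m\Big[(1+u)e^u+k+\frac\lambda\alpha\Big]+o(1),
\]
where $u>0$ solves $u^2e^u=\lambda\ell/\alpha$.
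\end{thm}

In particular $V_{n,k}(\lambda)\sim\lambda x_m\ell/(\alpha\ln\ell)$. For one fork this has order $\ln\ln n/\ln\ln\ln n$. With fixed $p$ and $r$, the latency alone has order $n^{1/(\alpha(r+1))}$ when it is finite~\cite[Corollary~1]{wjw15}.

\section{Concluding remarks}\label{sec:conclusion}

\subsection{Main Implications}

For regular distributions and a fixed weight on cost, a scheduler of a large job need not track how many tasks remain. One timetable, applied to each task separately, is optimal up to a vanishing error. The number of forks does matter. Each fork after the first has the effect of shrinking the job from $n$ tasks to $\ln n$ tasks, at the price of one start-up time.

\subsection{Future Directions}

Theorem~\ref{thm:main} does not cover $\Delta=0$, bounded execution times, or the critical budget $c=c_0$. Nor does it cover a weight proportional to $n$, as in the cost-sensitive objective of~\cite{wjw15}. Theorem~\ref{thm:product} remains valid in all these cases and may help with them. The functions $A_\lambda$ and $B_c$ are given by limits of deterministic problems, and we have no closed form for them at a general weight or budget. For finite $k$ we have solved the budget problem only for shifted exponential times.

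\appendix
\section{Appendix}

\subsection{Proof of the Product Formula}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Give a task that finishes at time $u$ under schedule $\sigma$ the reward $R_\sigma(u)=e^{-\theta K_\sigma(u)}\ind\{u\le t\}$. The product of the $n$ rewards is $e^{-\theta nC}\ind\{T\le t\}$. Under a deterministic static policy the rewards are i.i.d., so the supremum is at least $\psi_k(t,\theta)^n$.

For the upper bound, condition on the seed, so that the policy is deterministic. When $S_\sigma(s)>0$, let
\[
\phi_\sigma(s)=\sup_{\sigma'}\ \E{R_{\sigma'}(U_{\sigma'})\mid U_{\sigma'}>s},
\]
where $\sigma'$ ranges over the $k$-fork schedules that agree with $\sigma$ before $s$. Revising $\sigma$ at time $s$ does not change $\phi_\sigma(s)$, and $\phi_\sigma(0)=\psi_k(t,\theta)$.

Consider an epoch $s\le t$ at which the unfinished tasks $i\in I$ receive schedules $\sigma_i$. We claim that, given the history, the expected product of their final rewards is at most $\prod_{i\in I}\phi_{\sigma_i}(s)$. The case $s=0$ is the theorem. We use induction on $|I|$, the case $I=\emptyset$ being trivial.

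About the copies of an unfinished task, the history reveals only that each execution time exceeds the time for which that copy has run. So the times $U_i$ at which the tasks would finish under the $\sigma_i$ are conditionally independent. The law $P_i$ of $U_i$ is that of $U_{\sigma_i}$ given $U_{\sigma_i}>s$.

Define a measure $\nu_i$ on $(s,t]\cup\{\infty\}$ as follows. On $(s,t]$ put $d\nu_i=R_{\sigma_i}\,dP_i$. This part has mass at most $\phi_{\sigma_i}(s)$. Add an atom at $\infty$ so that the total mass equals $\phi_{\sigma_i}(s)$. For $u\in(s,t]$, every schedule that agrees with $\sigma_i$ before $u$ also agrees with it before $s$. Hence
\[
\nu_i\big((s,u]\big)+P_i\big((u,\infty]\big)\,\phi_{\sigma_i}(u)\le\phi_{\sigma_i}(s),
\]
where the second term is zero if $P_i((u,\infty])=0$. Equivalently,
\begin{equation}\label{eq:dom}
P_i\big((u,\infty]\big)\,\phi_{\sigma_i}(u)\le\nu_i\big((u,\infty]\big).
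\end{equation}

The next epoch is $u=\min_iU_i$. If $u>t$, the product of the rewards is zero. Otherwise let $D=\{i:U_i=u\}$. By the induction hypothesis, the expected product given the history at $u$ is at most
\[
\prod_{i\in D}R_{\sigma_i}(u)\prod_{i\in I\setminus D}\phi_{\sigma_i}(u).
\]
Fix a nonempty set $D\subseteq I$, integrate first over the coordinates outside $D$, and apply~\eqref{eq:dom}. The contribution of $D$ is at most $(\bigotimes_{i\in I}\nu_i)(E_D)$, where $E_D$ is the set of vectors whose minimum is at most $t$ and is attained exactly on $D$. The sets $E_D$ are disjoint. The contributions therefore sum to at most the total mass $\prod_{i\in I}\phi_{\sigma_i}(s)$, which proves the claim.
\end{proof}

\subsection{Analysis of the One-Task Problem}

From now on $F_X$ is regular. In this subsection $y$ is large and $\lambda\in J_y$. Thresholds on $y$ and implied constants depend only on $F_X$. A quantity is \emph{polylogarithmic} if it is $O((\ln y)^\kappa)$.

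Call a schedule \emph{efficient} for $W_k(L)$ if it is feasible in~\eqref{eq:W}, its objective is within $1/y$ of the infimum, and $H(a_j)>0$ for every $j$. Efficient schedules exist, since deleting a copy with $H(a_j)=0$ leaves $S$ unchanged. All their copies have $a_j\ge\Delta$. If $W_k(L)$ is polylogarithmic, the bound $H(x)\le x^b$ for large $x$ shows that, for an efficient schedule,
\begin{equation}\label{eq:sizes}
\tau,\quad\lambda\gamma,\quad H(\tau)\quad\text{and}\quad\gamma/y^2\quad\text{are polylogarithmic.}
\end{equation}
Adding copies to a schedule lowers $S$, so it never raises the expected cost of the copies already present.

\begin{lem}[Duplication]\label{lem:dup}
For $1\le k\le\infty$ we have $W_k(2y)=O((\ln y)^3)$. If $y/2\le L\le2y$ and $0\le z\le L$, then
\[
0\le W_k(L+z)-W_k(L)\le(1+z)\,\tO(1/y).
\]
\end{lem}

\begin{proof}
Let $a=2\Delta$, so that $0<H(a)<\infty$. Launch $\lceil(\ln y)/H(a)\rceil$ copies at time $0$ and $\lceil2y/H(a)\rceil$ copies at time $a$, all with lifetime $a$. The second batch is needed with probability at most $1/y$. This schedule has one fork, length $2a$, cost $O(\ln y)$ and hazard at least $2y$. The first statement follows.

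For the second, take an efficient schedule for $W_k(L)$, and let $\gamma_j$ be the $j$th term of its cost $\gamma$. Order the copies by increasing $\gamma_j/H(a_j)$, and take the shortest prefix whose hazard is at least $z$. The hazard of this prefix is at most $z+H(\tau)$. Its ratio of cost to hazard is at most that of the whole schedule, which is at most $\gamma/L$.

Duplicate every copy in the prefix. The length and the set of launch times do not change, and the hazard becomes at least $L+z$. Hence
\[
W_k(L+z)\le W_k(L)+\frac1y+\frac{\lambda\gamma\,(z+H(\tau))}{L},
\]
and~\eqref{eq:sizes} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fork}]
For the upper bound, take an efficient schedule for $W_{k-1}(y+(b+2)\ln y)$. When it ends, launch $m=\lceil e^yy^b\rceil$ copies with lifetime $\Delta+1/y$. Their hazard is at least $mF_X(\Delta+1/y)\ge e^y$. Their expected cost is at most $m(\Delta+1)e^{-y}y^{-b-2}=O(y^{-2})$. Thus
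\begin{equation}\label{eq:up}
W_k(e^y)\le W_{k-1}\big(y+(b+2)\ln y\big)+\Delta+O(1/y).
\end{equation}
In particular, $W_k(e^y)$ is polylogarithmic in $y$.

For the lower bound, take an efficient schedule for $W_k(e^y)$. It has $m\ge e^y/H(\tau)$ copies, and its last launch time $s$ is at most $\tau-\Delta$. Put $\delta=1/y<\Delta$. Every copy $j$ is scheduled to run throughout $[s_j,s_j+\delta]$, and $S\ge S(s+\delta)$ on that interval. So $\gamma\ge m\delta S(s+\delta)$, and by~\eqref{eq:sizes},
\[
\Lambda(s+\delta)\ge y-\ln\big(y\gamma H(\tau)\big)\ge y-4\ln y .
\]
Delete the copies launched at $s$, and stop all the others by time $s+\delta$. Since $\delta<\Delta$, the function $S$ is unchanged on $[0,s+\delta]$. The result is a $(k-1)$-fork schedule with hazard $\Lambda(s+\delta)$, cost at most $\gamma$ and length at most $\tau-\Delta+\delta$. Therefore
\begin{equation}\label{eq:down}
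W_k(e^y)\ge W_{k-1}(y-4\ln y)+\Delta-2/y .
\end{equation}
Since $k-1\ge1$, Lemma~\ref{lem:dup} lets us replace the argument of $W_{k-1}$ by $y$ in~\eqref{eq:up} and~\eqref{eq:down}, with error $\tO(1/y)$.
\end{proof}

\subsection{Proofs of the Performance Characterization}

We use a standard duality. Suppose that a class of policies is closed under random mixing at time $0$, and contains a policy with $\E{T}<\infty$ and $\E{C}<c$. Then, with infima over that class,
\begin{equation}\label{eq:dual}
\inf\{\E{T}:\E{C}\le c\}=\sup_{\lambda>0}\big\{\inf(\E{T}+\lambda\E{C})-\lambda c\big\}.
\end{equation}
The inequality ``$\ge$'' is immediate. For the reverse, the left side is a convex nonincreasing function of the budget and is finite near $c$. It therefore has a supporting line at $c$, of slope $-\lambda\le0$. Use this $\lambda$ on the right, or let $\lambda\downarrow0$ if the slope is zero.

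\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part (a), upper bound.} Put $y=\ln n$. We prove (a) uniformly for $\lambda\in J_y$.

Take an efficient schedule for $W_k(y+\ln y)$. It has $m\ge y/H(\tau)$ copies. Let $s$ be its last launch time and let $I=\int_s^{s+\Delta}S(v)\,dv$. Since $S$ is nonincreasing, every copy costs at least $I$. So $I\le\gamma/m$, and also $S(s+\Delta)\le I/\Delta$.

Add $q=\lceil2b\rceil$ copies that are launched at $s$ and run until the task finishes. This uses no new launch time. By regularity, $\xi=\int_0^\infty\brF(v)^q\,dv$ is finite. The added copies cost
\[
q\int_s^\infty S(v)\,\brF(v-s)^q\,dv\le q\,(1+\xi/\Delta)\,I=O\big(\gamma H(\tau)/y\big),
\]
where $S$ still refers to the original schedule. Apply the enlarged schedule to every task. A union bound gives
\[
\E{T}\le\tau+n\int_\tau^\infty S(v)\,\brF(v-s)^q\,dv\le\tau+ne^{-y-\ln y}\,\xi=\tau+\xi/y .
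\]
By~\eqref{eq:sizes} and Lemma~\ref{lem:dup}, this static policy has $\E{T}+\lambda\E{C}\le W_k(y)+\tO(1/y)$.

\medskip\noindent
\textbf{Part (a), lower bound.} Put
\[
L=y-4\ln y,\qquad w=W_k(L),\qquad\theta=\frac{\lambda y^2}{n},\qquad Q=\frac{we^L}{\lambda}.
\]
Then $w=O((\ln y)^3)$ and $\theta Q=w/y^2\le1$. We claim that, for $0<t<w$,
\begin{equation}\label{eq:psi}
1-\psi_k(t,\theta)\ge\frac{\theta(w-t)}{\lambda}\Big(1-\frac{\theta Q}{2}\Big).
\end{equation}
Fix a $k$-fork schedule with finishing time $U$ and reward $R=e^{-\theta K(U)}\ind\{U\le t\}$. The function $K$ is continuous, so there is a largest $v\le t$ with $K(v)\le Q$. We use the bound $1-e^{-\theta x}\ge\theta x(1-\theta Q/2)$ for $0\le x\le Q$.

\emph{Case 1: $\Lambda(v)\ge L$.} The schedule cut off at time $v$ is feasible for $W_k(L)$ and has length at most $t$. Its cost $\E{K(\min\{U,v\})}$ is therefore at least $(w-t)/\lambda$. Since $R\le e^{-\theta K(\min\{U,v\})}$, the quantity $1-\E{R}$ is at least the right side of~\eqref{eq:psi}.

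\emph{Case 2: $\Lambda(v)<L$.} The event $\{U>v\}$ has probability more than $e^{-L}$. On this event $R\le e^{-\theta Q}$, because either $v=t$ or $K(v)=Q$. Hence
\[
1-\E{R}\ge e^{-L}\,\theta Q\Big(1-\frac{\theta Q}2\Big)=\frac{\theta w}{\lambda}\Big(1-\frac{\theta Q}2\Big).
\]
This proves~\eqref{eq:psi}.

Now take any $k$-fork policy. We have $\theta nC=y^2\lambda C$ and $\psi_k^n\le e^{-n(1-\psi_k)}$. By Markov's inequality, Theorem~\ref{thm:product} and~\eqref{eq:psi},
\[
\Prob{T\le t,\ \lambda C\le w-t-1/y}\le e^{y^2(w-t)-y}\,\psi_k(t,\theta)^n\le e^{-y+w^2/2}.
\]
If $T+\lambda C\le w-2/y$, then this event occurs with $t$ equal to the least multiple of $1/y$ that is at least $T$. This $t$ lies in $(0,w)$, and there are at most $wy$ such multiples. So, for large $n$,
\[
\Prob{T+\lambda C\le w-2/y}\le wy\,e^{-y+w^2/2}\le n^{-1/3}.
\]
It follows that $\E{T}+\lambda\E{C}\ge w-3/y$. Finally, $w=W_k(y)-\tO(1/y)$ by Lemma~\ref{lem:dup}.

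\medskip\noindent
\textbf{Part (b).} Start from (a) and apply Lemma~\ref{lem:fork} with $y=\ln^{(2)}n,\dots,\ln^{(k)}n$ in turn. The intervals $J_y$ grow with $y$, so (b) holds uniformly for $\lambda\in J_{\ln^{(k)}n}$.

\medskip\noindent
\textbf{Part (c).} Write $W=W_\infty$. For large $y$ with $\lambda\in J_y$, Lemmas~\ref{lem:fork} and~\ref{lem:dup} give
\begin{equation}\label{eq:two}
|W(e^y)-W(y)-\Delta|\le\varepsilon(y),\qquad W(y+1)-W(y-1)\le\varepsilon(y),
\end{equation}
where $\varepsilon(y)=\kappa(\ln y)^\kappa/y$ for a constant $\kappa$. For large $y$ we have $\varepsilon(e^y)\le\varepsilon(y)/2$. The successive differences of the sequence in~\eqref{eq:A} are therefore summable, so the limit exists, and
\begin{equation}\label{eq:AW}
|A_\lambda(e^y)-W(y)|\le2\varepsilon(y).
\end{equation}
Monotonicity and Abel's equation follow directly from~\eqref{eq:A}. The expansion of $V_{n,\infty}$ follows from (a) and~\eqref{eq:AW} with $y=\ln n$.

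For continuity at $x$, take $j$ large and put $y=\exp^{(j)}x$. If $x'$ is close enough to $x$, then $y'=\exp^{(j)}x'$ is within $1$ of $y$. By Abel's equation,~\eqref{eq:two} and~\eqref{eq:AW},
\[
|A_\lambda(x')-A_\lambda(x)|=|A_\lambda(e^{y'})-A_\lambda(e^y)|=O(\varepsilon(y)).
\]
This bound tends to zero as $j\to\infty$.

\medskip\noindent
\textbf{Part (d).} Here constants may also depend on $c$. Choose $a$ with $c':=\E{\min\{X,a\}}/F_X(a)<c$. Consider the following schedule, in which every copy has lifetime $a$. First run $\lceil2(\ln y)/H(a)\rceil$ copies one after another. Then run $\lceil2y/H(a)\rceil$ copies together, and then $\lceil e^y/H(a)\rceil$ copies together. The length is $O(\ln y)$, the cost is at most $c'+O(1/y)$, and the hazard is at least $e^y$. For $y=\ln n$, continuing this schedule with single copies forever gives a static policy with $\E{T}=O(\ln y)$ and $\E{C}\le c'+o(1)$.

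Let $f(\lambda)$ be any one of the following: $W_\infty(L;\lambda)$ with $0<L\le e^y$; or $V_{n,\infty}(\lambda)$ with $y=\ln n$; or the analogue of the latter for static policies. In each case $f$ is nondecreasing and $f\ge\Delta$. For large $y$, the construction above shows that $f(\lambda)-\lambda c<0$ when $\lambda>(\ln y)^2$, whereas this difference is positive at $\lambda=y^{-2}$. For $\lambda<y^{-2}$ it exceeds its value at $y^{-2}$ by at most $cy^{-2}$. Thus
\[
\sup_{\lambda>0}\{f(\lambda)-\lambda c\}=\sup_{\lambda\in J_y}\{f(\lambda)-\lambda c\}+O(y^{-2}).
\]

Part (a) and~\eqref{eq:two} are uniform over $J_y$. So the nondecreasing function $\widehat W$ satisfies~\eqref{eq:two}, with a larger $\kappa$, and~\eqref{eq:dual} gives
\[
T_{n,\infty}(c)=\widehat W(\ln n)+\tO(1/\ln n).
\]
The same holds with the infimum restricted to static policies. The proof of (c) now applies to $\widehat W$ without change.

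The last statement is the argument of~\cite{lsz}, applied to copies that may overlap. Assign to each task its own i.i.d.\ sequence of execution times, used in order of launch. Fix a task, and condition on the seed and on the sequences of the other tasks. Until it finishes, the task then follows a fixed schedule. Let $X_j$ be the execution time of its $j$th copy, and let $G_j$ be the time for which that copy would run if it never finished by itself. Then $G_j$ is independent of $X_j$, and the copy runs for time $\min\{X_j,G_j\}$. By the definition of $c_0$, the expected machine time of the task is at least
\[
c_0\sum_j\E{F_X(G_j)}=c_0\sum_j\Prob{X_j\le G_j}.
\]
The task finishes only if $X_j\le G_j$ for some $j$. So $\E{C}\ge c_0$ whenever $T<\infty$ almost surely.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:osc}]
Abel's equation gives $B_c(n)=\Delta\log^* n+B_c(x_n)$. Every $x\in(0,1)$ is the limit of $x_n$ along $n=\lceil\exp^{(j)}x\rceil$ as $j\to\infty$. Since $B_c$ is continuous and nondecreasing, the limit points of $B_c(x_n)$ form the interval $[B_c(0),B_c(1)]$. Finally, $B_c(1)=B_c(0)+\Delta$.
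\end{proof}

\subsection{Proofs for the Analytical Distributions}

\begin{proof}[Proof of Theorem~\ref{thm:sexp}]
Almost everywhere, $-S'(v)$ equals $\mu S(v)$ times the number of running copies older than $\Delta$. So a finite schedule with all $a_j\ge\Delta$ has
\begin{equation}\label{eq:sexpcost}
\gamma(\sigma)=\frac{1-e^{-\Lambda(\sigma)}}{\mu}+\sum_j\int_{s_j}^{s_j+\Delta}S(v)\,dv .
\end{equation}

\noindent
\textbf{The one-fork problem.} Put $L=e^\ell=\ln^{(k)}n$. For integers $\rho\ge1$ let
\[
\eta_\rho=1-e^{-\mu\Delta\rho},\qquad
f_\rho(\lambda)=\lambda\Delta\rho+\frac{\ell+2+\ln(\lambda\rho\eta_\rho)}{\mu\rho}.
\]
Fix $\lambda_0>0$. We show that, uniformly for $\lambda_0\le\lambda\le\ell^2$,
\begin{equation}\label{eq:W1}
W_1(L)=2\Delta+\frac\lambda\mu+\min_{\rho\ge1}f_\rho(\lambda)+o(1).
\end{equation}

For the lower bound, take an efficient schedule, with $y=L$, and shift it so that its first launch is at time $0$. By~\eqref{eq:sizes} and $\lambda\ge\lambda_0$, both $\tau$ and $\gamma$ are bounded by a power of $\ell$. Suppose that $\rho$ copies are launched at time $0$. Each costs at least $\Delta$, so $\rho\le\gamma/\Delta$, and their hazard is at most $\mu\rho\tau=o(L)$. There is therefore a second batch, of $m$ copies at a time $s>0$. With $d=\tau-s-\Delta$, it satisfies $\mu md\ge(1-o(1))L$.

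On $[s,s+\Delta]$ only the first batch contributes hazard, so $S(v)\ge e^{-\mu\rho(v-\Delta)^+}$ there. This lower bound is nonincreasing in $v$, and hence
\[
\int_s^{s+\Delta}S(v)\,dv\ge\frac{\eta_\rho}{\mu\rho}\,e^{-\mu\rho(s-\Delta)^+}.
\]
If $s<\Delta$, the second batch would cost at least $L$ divided by a power of $\ell$, which is impossible. So $s\ge\Delta$. Put $P=\mu\rho(s-\Delta)$ and $Z=\mu\rho d>0$. By~\eqref{eq:sexpcost},
\[
\tau+\lambda\gamma\ge2\Delta+\frac\lambda\mu+\lambda\Delta\rho
+\frac1{\mu\rho}\left[P+Z+(1-o(1))\frac{\lambda L\rho\eta_\rho\,e^{-P}}{Z}\right]-o(1).
\]
For any $N>0$ we have $P+Ne^{-P}/Z\ge1+\ln(N/Z)$, and $Z-\ln Z\ge1$. So the bracket is at least $\ln(\lambda L\rho\eta_\rho)+2-o(1)$. This is the lower bound in~\eqref{eq:W1}.

For the upper bound, let $\rho$ minimize $f_\rho(\lambda)$. Launch $\rho$ copies at time $0$, and $\lceil\rho L\rceil$ more at time $s=\Delta+\ln(\lambda L\rho\eta_\rho)/(\mu\rho)$, which exceeds $\Delta$ for large $L$. Run all of them until time $s+\Delta+1/(\mu\rho)$. The hazard is at least $L$. By~\eqref{eq:sexpcost}, the objective is at most $2\Delta+\lambda/\mu+f_\rho(\lambda)+o(1)$. This proves~\eqref{eq:W1}.

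By the uniform version of Theorem~\ref{thm:main}(b), for $\lambda_0\le\lambda\le\ell^2$,
\begin{equation}\label{eq:Vsexp}
V_{n,k}(\lambda)=(k+1)\Delta+\frac\lambda\mu+\min_{\rho\ge1}f_\rho(\lambda)+o(1).
\end{equation}

\noindent
\textbf{Part (a).} For fixed $\lambda$, the minimizing $\rho$ has order $\sqrt\ell$. For such $\rho$ we have $f_\rho(\lambda)=\lambda\Delta\rho+\ell/(\mu\rho)+o(1)$. The minimum of $\lambda\Delta\rho+\ell/(\mu\rho)$ over real $\rho>0$ is $2\sqrt{\lambda\Delta\ell/\mu}$, and rounding the minimizer to an integer adds $O(\ell^{-1/2})$.

\medskip\noindent
\textbf{Part (b).} The policy without replication has cost $c_0<c$ and finite expected latency, so~\eqref{eq:dual} applies. Let
\[
G(\lambda)=\min_\rho f_\rho(\lambda)-\lambda\Delta(r+\varphi).
\]
By~\eqref{eq:Vsexp}, $V_{n,k}(\lambda)-\lambda c=(k+1)\Delta+G(\lambda)+o(1)$ when $\lambda$ has order $\ell$.

For such $\lambda$ and fixed $\rho$, we have $f_\rho(\lambda)/\ell=(\lambda/\ell)\Delta\rho+1/(\mu\rho)+o(1)$. By the intermediate value theorem, $f_r=f_{r+1}$ at some weight
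\[
\lambda_*=(1+o(1))\,\frac{\ell}{\mu\Delta\,r(r+1)}.
\]
At $\lambda_*$, the indices $r$ and $r+1$ attain the minimum over all $\rho$. Indeed, the bound $f_\rho\ge\lambda\Delta\rho$ excludes all $\rho$ above a constant, and the limiting expression is strictly convex in $\rho$.

On $[\lambda_*/2,\lambda_*]$ we have $G(\lambda)\le f_{r+1}(\lambda)-\lambda\Delta(r+\varphi)$, and the right side has derivative at least $1/(\mu(r+1)\lambda)$. On $[\lambda_*,2\lambda_*]$ we have $G(\lambda)\le f_r(\lambda)-\lambda\Delta(r+\varphi)$, and the right side has derivative $-\Delta\varphi+o(1)$. Both bounds are equalities at $\lambda_*$. So $\lambda_*$ maximizes $G$ on $[\lambda_*/2,2\lambda_*]$, and at both endpoints $G$ is smaller by at least a positive constant.

The function $V_{n,k}(\lambda)-\lambda c$ is concave, being an infimum of affine functions. For large $n$, its supremum over $\lambda>0$ therefore equals its supremum over this interval. Hence $T_{n,k}(c)=(k+1)\Delta+G(\lambda_*)+o(1)$. Finally,
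\[
G(\lambda_*)=(1-\varphi)f_r(\lambda_*)+\varphi f_{r+1}(\lambda_*)-\lambda_*\Delta(r+\varphi)
=(1-\varphi)g_r+\varphi g_{r+1}+o(1).
\]

\noindent
\textbf{Part (c).} Let $x_0=\lambda^{-1/2}$. For small $\lambda$ and $x\ge x_0$ we have $\lambda\in J_x$. So~\eqref{eq:AW} and Abel's equation give $A_\lambda(x)=W_\infty(x)-\Delta+O(\lambda^{1/4})$. It remains to estimate $W_\infty(x)$. Put $d_x=\sqrt{\lambda\Delta x/\mu}$.

Launching $\lceil x/(\mu d_x)\rceil$ copies at time $0$ with lifetime $\Delta+d_x$ gives $W_\infty(x)\le\Delta+2d_x+O(\lambda)$. In particular, $W_\infty(x_0)\le\Delta+O(\lambda^{1/4})$. By Lemma~\ref{lem:fork} and monotonicity, $W_\infty(x)\le2\Delta+O(\lambda^{1/4})$ for all $x\le e^{x_0}$.

Conversely, take a schedule that is feasible for $W_\infty(x)$ and has all $a_j\ge\Delta$. If its length is at least $2\Delta$, so is its objective. Otherwise its length is $\Delta+d$ with $0<d<\Delta$, and every $s_j\le d$. Since $S=1$ on $[0,\Delta)$, copy $j$ costs at least $\Delta-s_j$. Its hazard is at most $\mu(d-s_j)\le\mu d(\Delta-s_j)/\Delta$. Summing over $j$ gives $\gamma\ge\Delta x/(\mu d)$. The objective is therefore at least $\Delta+d+d_x^2/d\ge\Delta+2d_x$.
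\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pareto}]
Here $\Delta=x_m$ and $H(x)=\alpha\ln(x/\Delta)$ for $x\ge\Delta$. With minima over real variables, define
\[
M(\ell)=\min_{\rho>0}\big\{e^{\ell/(\alpha\rho)}+\lambda\rho\big\}
=\min_{u>0}\Big\{e^u+\frac{\lambda\ell}{\alpha u}\Big\}.
\]
The minimizer $u$ solves $u^2e^u=\lambda\ell/\alpha$. So $M(\ell)=(1+u)e^u=O(\ell)$, $u\sim\ln\ell$, and
\begin{equation}\label{eq:Mprime}
M'(\ell)=\frac{\lambda}{\alpha u}=O(1/\ln\ell).
\end{equation}
By Theorem~\ref{thm:main}(b), it suffices to prove that
\[
W_1(e^\ell)=\Delta\big[M(\ell)+1+\lambda/\alpha\big]+o(1).
\]
Put $\delta=1/\ln\ell$.

\medskip\noindent
\textbf{Upper bound.} Let $\ell'=\ell+3\ln\ln\ell$. Let $\rho'$ and $u'$ be the minimizers for $M(\ell')$, and let $\rho=\lceil\rho'\rceil$. On $[\rho',\infty)$, the second derivative of $x\mapsto e^{\ell'/(\alpha x)}+\lambda x$ is at most $\lambda(u'+2)/\rho'=o(1)$. Together with~\eqref{eq:Mprime}, this gives
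\[
e^{\ell'/(\alpha\rho)}+\lambda\rho=M(\ell')+o(1)=M(\ell)+o(1).
\]
Launch $\rho$ copies at time $0$ with lifetime $s=\Delta e^{\ell'/(\alpha\rho)}$. Their hazard is $\ell'$. Their cost is at most
\[
\rho\int_0^\infty\brF(v)^\rho\,dv=\rho\Delta+\frac{\rho\Delta}{\alpha\rho-1}=\rho\Delta+\frac\Delta\alpha+o(1).
\]
At time $s$, launch $\lceil e^\ell/H(\Delta+\delta)\rceil$ copies with lifetime $\Delta+\delta$. They cost $O(e^{\ell-\ell'}/\delta)=o(1)$. The schedule is feasible and has length $s+\Delta+\delta$, which proves the upper bound.

\medskip\noindent
\textbf{Lower bound.} Take an efficient schedule, with $y=e^\ell$, whose first launch is at time $0$. By the upper bound, $\tau$ and $\gamma$ are $O(\ell)$, so $H(\tau)=O(\ln\ell)$. The first batch has $\rho\le\gamma/\Delta$ copies, and so has hazard $O(\ell\ln\ell)$. There is therefore a second batch, of $m\ge e^\ell/(2H(\tau))$ copies at a time $s\le\tau-\Delta$.

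Write $\gamma=\gamma'+\gamma''$ for the costs of the two batches. Since $\gamma''\ge m\delta S(s+\delta)$, for large $\ell$ we have
\[
\Lambda(s+\delta)\ge\ell-z,\qquad z:=3\ln\ln\ell+\ln(1+\gamma'')=O(\ln\ell).
\]
All of this hazard comes from the first batch, because $\delta<\Delta$. Hence $\rho H(s+\delta)\ge\ell-z$, which gives
\[
\tau\ge\Delta e^{(\ell-z)/(\alpha\rho)}+\Delta-\delta .
\]
The first batch costs $\rho\Delta$ before time $\Delta$. The hazard rate of a copy never exceeds $\alpha/\Delta$. So on $(\Delta,s+\delta)$, the rate $-S'$ is at most $\alpha/\Delta$ times the rate at which the first batch accrues expected cost. Thus
\[
\gamma'\ge\rho\Delta+\frac\Delta\alpha\big(1-S(s+\delta)\big)=\rho\Delta+\frac\Delta\alpha-o(1).
\]
Combining these bounds,
\[
\tau+\lambda\gamma\ge\Delta\big[M(\ell-z)+1+\lambda/\alpha\big]+\lambda\gamma''-o(1).
\]
By~\eqref{eq:Mprime}, $M(\ell)-M(\ell-z)=O(z/\ln\ell)=o(1)+O(\gamma''/\ln\ell)$. For large $\ell$, the term $\lambda\gamma''$ absorbs the last error, and the lower bound follows.
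\end{proof}

\end{document}
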